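# TESTING THE SPLITS OF A REGRESSION TREE GROWN FROM RESIDUAL SIGNS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The SUPPORT method chooses each split of a piecewise-polynomial regression tree from the signs of least squares residuals. We ask whether the magnitudes can then serve as a test sample for the splits. With independent, identically distributed errors they can, for every rule of this kind, without holding out data or randomizing the tree. For normal errors of unknown variance, splits of nodes in which the model is correct receive exactly uniform and independent P-values. For smooth, light-tailed error densities, a statistic computed from residuals centered within strata is asymptotically chi-squared, given everything the rule has seen. This holds at any depth, provided that the node is large, its leverages and lack of fit are small, and it has at least one stratum. For normal errors, the efficiency relative to a split fixed in advance is $1-2/\pi$ at the root and wherever the fits of a node and its ancestors nearly agree. At the root, no test that is valid for all such rules does better.

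*Key words and phrases:* Conditional limit theorem, lack of fit, leftover information, recursive partitioning, selective inference, tree-structured regression.

## 1. Introduction

Suppose that $Y_i=g(x_i)+\varepsilon_i$, $i=1,\dots,n$, where the design points are fixed or conditioned upon, and the errors are independent with common density $f$, mean zero and variance $\sigma^2$. A piecewise-polynomial regression tree divides the cases recursively and fits a polynomial to each part. Anyone reading the tree will compare the equations on the two sides of a split. In the baseball example of Chaudhuri, Huang, Loh and Yao (1994), the coefficient of Years is $0.11$ on one side and $-0.13$ on the other. The ordinary $F$-test (Chow (1960)) cannot be trusted for this comparison, because the same responses chose the split.

One kind of remedy changes the tree. It may be grown from part of the sample (Athey and Imbens (2016)), from responses with added noise (Rasines and Young (2023)), or with a randomized split criterion (Bakshi, Huang, Panigrahi and Dempsey (2024)).

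Another kind keeps the tree and conditions on its selection. Neufeld, Gao and Witten (2022) and Tran and Hooker (2026) do this for CART with normal errors of known variance, and Nakamura (2026) does it for binary responses. These results concern constant fits and parametric models, one node at a time. The intervals of Neufeld et al. can also be very wide (Bakshi et al. (2024)). For trees with regression models in the nodes, Loh, Man and Wang (2019) propose bootstrap calibration.

The SUPPORT method of Chaudhuri et al. (1994) has a feature that CART lacks. Both the split variable and the cut-point depend on the responses only through the *signs* of the residuals. Dichotomizing residuals is known to cost power (Schlosser, Hothorn and Zeileis (2019)). Can the unused information be recovered afterwards to test the splits? The difficulty is that the signs are taken relative to fits that depend on the magnitudes, and that each response is compared with a new fit at every level.

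We obtain the following answers.

1. For normal errors of unknown variance, splits of nodes in which the model is correct have exact, independent P-values, for any design and sample size. This yields a look-ahead stopping rule with finite-sample error control.
2. For smooth, light-tailed error densities, a simple statistic has a chi-squared limit given the history of the tree. The limit is uniform over large nodes that satisfy the conditions of Section 5, whatever their depth.
3. For normal errors, its efficiency is $1-2/\pi$ when the fits of the node and its ancestors nearly agree. Confidence regions then have $1.66$ times the classical radius. The constant cannot be improved at the root by a test valid for all sign rules.
4. If the rule is local and its splits are balanced, distant ancestors may be ignored. The guarantee then holds on average over the nodes of a given size.

Conditioning on selection and the notion of leftover information are taken from Fithian, Sun and Taylor (2014). Our argument for independence follows Fithian, Taylor, Tibshirani and Tibshirani (2015). Reference distributions on truncated spheres appear in Tian, Loftus and Taylor (2018). Barber and Candès (2015) also separate signs from magnitudes, with the roles reversed. We know of no earlier result on the information left by recursive inspection of residual signs.

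Section 2 describes the rules and the statistic, and Section 3 treats normal errors. Efficiencies are computed in Section 4 and justified in Section 5. The longer proofs are in the Appendix.

## 2. Sign Rules and Adjusted Residuals

### 2.1. Motivation and description

A node $t$ is a set of $N_t$ cases. In each node we fit a fixed set of $q$ functions, one of them constant, by least squares. Let $L_t\subset R^t$ be their span and $c_t=(c_{ti})$ the fitted vector. Write $\mu_i=g(x_i)$, and call $t$ *null* if $(\mu_i)_{i\in t}\in L_t$. A zero residual is counted as positive.

The *history* $H_j$ before step $j$ is the ordered list of nodes formed so far, with the fit and the residual signs of each. A *sign rule* is a measurable function of $H_j$ and the design that either stops, or selects a terminal node and divides it in two. It may split on variables that are not in the node model.

SUPPORT forms two classes from the signs and selects a variable by comparing the class means and spreads. It then cuts at the average of the two class means. When run down to a minimum node size, it is therefore a sign rule. So is an exhaustive search on the signs.

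For $i$ in a terminal node $t$, let $I_i$ be the interval of values that lie on the same side of $c_{ai}$ as $Y_i$ does, for every node $a\supseteq t$. Put $e_i=Y_i-c_{ti}$ and $\delta_i=\mu_i-c_{ti}$.

**Lemma 1.** *Given $H_j$, the residual vectors of the terminal nodes are independent. That of $t$ has a density on $L_t^\perp$ proportional to*
$$\prod_{i\in t}f(e_i-\delta_i)\,1(c_{ti}+e_i\in I_i).\tag{1}$$

*Proof.* Fix one of the finitely many lists of nodes and arrays of signs. Let $\Pi$ be the orthogonal projection onto the direct sum of the $L_t$ over the terminal nodes. For every listed node $a$, the space $L_a$, padded with zeros, lies in the range of $\Pi$. Hence $c_a$ is a function of $\Pi Y$.

The given list and signs occur if and only if two things happen. First, the rule makes the listed splits when supplied with these signs and fits. This involves only $\Pi Y$. Second, each $Y_i$ lies in the interval $I_i$ determined by the signs and $\Pi Y$. Since the history determines $\Pi Y$, Fubini's theorem in the coordinates $(\Pi Y,Y-\Pi Y)$ gives the result. □

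Thus a split of $t$ can be tested with the variation of the responses inside their intervals.

### 2.2. Computational details

Suppose that $t$ has $N$ cases and is split into $t_1$ and $t_2$, each with a design of rank $q$. Fix a small $\zeta>0$.

1. *Contrasts.* Take an orthonormal basis of $L_{t_1}\oplus L_{t_2}$, depending only on the split and the design, whose first $q$ members span $L_t$. Denote the rows of the basis matrix by $\Gamma_i=(\gamma_i,\eta_i)$, with $\gamma_i,\eta_i\in R^q$. The parameter of interest is
$$\theta=\sum_{i\in t}\eta_i\mu_i .$$
It is a known invertible linear function of the difference between the coefficients of the least squares approximations to $g$ in $t_1$ and $t_2$. It vanishes if $t$ is null.

2. *Strata.* For each node $a\supseteq t$, remove from the real line the smallest closed interval containing all $c_{ai}-c_{ti}$, $i\in t$. The choice $a=t$ removes zero. A *stratum* is a component of the remaining set that contains at least $\zeta N$ residuals. Let $G$ be the set of cases whose residuals lie in strata.

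3. *Centering.* For $i\in G$, let $\tilde e_i$ be $e_i$ minus the average residual in its stratum. Put $\tilde e_i=0$ for the other cases.

4. *Statistic.* Compute
$$W=\sum_{i\in t}\eta_i\tilde e_i,\qquad \hat v=N^{-1}\sum_{i\in t}\tilde e_i^2,\qquad Q=|W|^2/\hat v,$$
and refer $Q$ to the $\chi^2_q$ distribution. If there is no stratum, no test is made.

At the root the components are the two half-lines. If both are strata, with average residuals $\bar e_+$ and $\bar e_-$, the classical contrast is
$$\sum_i\eta_iY_i=W+(\bar e_+-\bar e_-)\sum_{e_i>0}\eta_i .$$
The last sum depends only on the signs, and a sign rule can choose the split to make it large. Centering removes it.

## 3. Exact Tests for Normal Errors

Let $H_j^+$ consist of $H_j$ and the residual sums of squares (RSS) of its nodes. Suppose that step $j$ splits $t$. Let $T_j$ be any real function of $H_j^+$ and the two subnode fits, such as the reduction in RSS. Let $T_j^*$ be its value when the responses in $t$ are replaced by $c_t+e^*$, where $e^*$ is uniformly distributed on
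$$\{e\in L_t^\perp:\ |e|^2=\mathrm{RSS}_t,\ c_{ti}+e_i\in I_i\text{ for all }i\in t\}.\tag{2}$$
With independent uniform variables $U_j$ to break ties, define
$$p_j={\Pr}^*(T_j^*>T_j)+U_j{\Pr}^*(T_j^*=T_j),$$
where $\Pr^*$ refers to $e^*$ alone.

**Theorem 1.** *Suppose that the errors are normal. For any sign rule, on the event that step $j$ splits a null node, $p_j$ is uniform on $(0,1)$ given $H_j^+$ and $p_1,\dots,p_{j-1}$. In this sense the successive null P-values are independent.*

*Proof.* The RSS of every node is determined by the fits and the RSS of the terminal nodes. At a null node, $\delta\in L_t$, so $|e-\delta|^2=|e|^2+|\delta|^2$ for $e\in L_t^\perp$. The density (1) is therefore constant on (2), and $e$ has the law of $e^*$ given $H_j^+$. The earlier P-values are functions of $H_j^+$ and $U_1,\dots,U_{j-1}$. □

SUPPORT decides whether to split by looking several steps ahead with cross-validation. Theorem 1 allows unlimited look-ahead within a single large tree. Take $h\ge0$ with $\int_0^1h=1$, such as $h(p)=1/(2\sqrt p)$ (see Vovk and Wang (2021)). Multiply the $h(p_j)$ in order over the steps that split $t$ or one of its descendants, and let $E_t$ be the largest partial product. Working down from the root, retain the split of $t$ if $E_t\ge n/(\alpha N_t)$, and otherwise make $t$ terminal. The allocation of $\alpha$ follows Meinshausen (2008).

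**Corollary 1.** *For normal errors and any sign rule, the probability of retaining any split of a null node is at most $\alpha$.*

*Proof.* Descendants of null nodes are null. From the time a null node $t$ is formed, its product is thus a nonnegative martingale starting at one. It reaches $n/(\alpha N_t)$ with conditional probability at most $\alpha N_t/n$. An error requires this to happen at a maximal null node. Whether a node is of this kind is determined when it is formed, and such nodes are disjoint. Summing gives the bound. □

## 4. Examples

For an interval $J=(u,w)$, let $P(J)=\Pr(\varepsilon\in J)$, and let $m(J)$ and $v(J)$ be the mean and variance of $\varepsilon$ given $\varepsilon\in J$. Put
$$b(J)=1-\frac{\{w-m(J)\}f(w)+\{m(J)-u\}f(u)}{P(J)},$$
omitting terms at infinite end points. Summing over the strata, define
$$b=\sum_JP(J)b(J),\qquad v=\sum_JP(J)v(J),\qquad \rho=\sigma^2b^2/v .$$
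Theorem 2 below shows that $W$ is approximately $N(b\theta,vI)$. For a split fixed in advance, the classical contrast has mean $\theta$ and covariance $\sigma^2I$. So $\rho$ is the efficiency of $W$.

Let $\rho_0$ be its value when the strata are the two half-lines. For symmetric errors,
$$\rho_0=\sigma^2\{1-2f(0)E|\varepsilon|\}^2/\mathrm{Var}|\varepsilon| .$$

Table 1. Efficiency when the strata are the two half-lines.

| Error density | $\rho_0$ | $\rho_0^{-1/2}$ |
|---|---|---|
| Normal | $1-2/\pi=0.363$ | 1.66 |
| Triangular | $1/3$ | 1.73 |
| Logistic | 0.226 | 2.10 |
| Laplace | 0 | $\infty$ |

The last row reflects the fact that the sign is the location score of the Laplace density.

For normal errors, $b(J)=v(J)/\sigma^2$, so that $\rho=b=v/\sigma^2$. We then estimate $b$ by $\hat b=\sum\tilde e_i^2/\sum e_i^2$.

## 5. Large-Sample Results

The number $q$ and the density $f$ are fixed. The design, the rule and $g$ may change with $n$. The first two conditions are assumed throughout this section.

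**Condition (a):** $f$ is absolutely continuous, and $f(x)+|f'(x)|\le Ce^{-c|x|}$ almost everywhere, for some $c,C>0$.

**Condition (b):** Every node that the rule can produce belongs to a nonrandom class $\mathcal C_n$. With $\Lambda=\log(n\,\#\mathcal C_n)$, the sequence $k_n$ satisfies $k_n/\Lambda^4\to\infty$.

The other two conditions concern a particular split. Fix $M<\infty$ and a sequence $\omega_n\to0$.

**Condition (c):** $N_t\ge k_n$, both subnode designs have rank $q$, and every leverage in the subnode fits is at most $M/N_t$.

**Condition (d):** $\max_{i\in t}|r_i|\le\omega_nN_t^{-1/4}$, where $r$ is the residual from projecting $(\mu_i)_{i\in t}$ onto $L_t$.

Call a split *regular* if it satisfies (c) and (d) and has a stratum. Let $\mathcal G_j$ record $H_j$ and, for the node split at step $j$, the stratum of each case in $G$ and the residual of each remaining case. Put $V=(W-b\theta)/\hat v^{1/2}$. Write $\Phi_q$ for the standard normal distribution on $R^q$ and $\Phi$ for the univariate distribution function.

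**Theorem 2.** *For any sequence of sign rules,*
$$\max_{j\ \mathrm{regular}}\ \sup_{A\ \mathrm{convex}}\big|\Pr(V_j\in A\mid\mathcal G_j)-\Phi_q(A)\big|\xrightarrow{P}0 .$$
*For normal errors, $b$ may be replaced by $\hat b$ in the definition of $V$.*

Thus $Q$ is conditionally asymptotically $\chi^2_q$ with noncentrality $\rho|\theta|^2/\sigma^2$, and the test requires no knowledge of $f$. For normal errors,
$$\{\theta:\ |W-\hat b\theta|^2\le\hat v\,\chi^2_{q,1-\alpha}\}$$
has conditional coverage tending to $1-\alpha$. Its radius is asymptotically $\rho^{-1/2}$ times the classical one.

For rectangles in $K$ variables, $\#\mathcal C_n\le(n+1)^{2K}$. Condition (b) therefore allows nodes of polylogarithmic size when $K$ is fixed. Condition (d) is automatic at null nodes. Elsewhere it permits a bias much larger than the standard error $N_t^{-1/2}$, so undersmoothing is not needed. Condition (c) follows from SUPPORT's choice of cut-point under the usual design assumption.

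**Proposition 1.** *Let the $x_i$ be drawn independently from a density bounded away from zero and infinity on $[0,1]^K$, with $K$ fixed. There are constants $M$ and $\kappa>0$ such that, with probability tending to one, every split made by SUPPORT with linear fits in a node of at least $k_n$ cases satisfies* (c) *and leaves at least a fraction $\kappa$ of the cases on each side.*

The efficiency can be bounded in terms of $B_t=\max_{a\supseteq t}\max_{i\in t}|c_{ai}-c_{ti}|$, without reference to the number of ancestors.

**Corollary 2.** *Each of the following holds, with probability tending to one, simultaneously at all splits satisfying* (c) *and* (d).

1. *Let the errors be normal, and fix $B\ge0$ with $\zeta<\Phi(-B)$. If $B_t\le B\sigma$, the split is regular and, for standard normal $Z$,*
$$2\Phi(-B)\,\mathrm{Var}(Z\mid Z>B)\le\rho\le1-2/\pi .$$
2. *Let $\zeta<\min\{\Pr(\varepsilon>0),\Pr(\varepsilon<0)\}$ and $\beta_n\to0$. If $B_t\le\beta_n$, the split is regular and $\rho=\rho_0+o(1)$.*

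When $g$ is far from polynomial, the fits near the root stay away from those in the deep nodes, and this reduces $\rho$. The loss can be avoided if validity on average suffices.

Call a rule *local* if whether and how it splits $t$ depend only on the design points, fit and signs in $t$, and if it splits members of $\mathcal C_n$ into members of $\mathcal C_n$. SUPPORT is local. Take $\nu_n<\nu_n'<n$ with $\nu_n'/(\nu_n\Lambda)\to\infty$. Let $\mathcal N$ be the set of maximal nodes having at most $\nu_n$ cases.

**Theorem 3.** *Let the rule be local and $\kappa>0$ be fixed. Suppose that, with probability tending to one, every node of more than $\nu_n$ cases is split and leaves at least a fraction $\kappa$ on each side. For $t\in\mathcal N$, define the strata, and hence $V_t$ and regularity, using only the nodes $a\supseteq t$ with at most $\nu_n'$ cases. Then, for every convex $A$,*
$$\frac1{\#\mathcal N}\sum_{t\in\mathcal N\ \mathrm{regular}}\{1(V_t\in A)-\Phi_q(A)\}\xrightarrow{P}0 .$$
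*Corollary 2 holds with $B_t$ computed from the same nodes $a$.*

For rectangles with $K$ fixed, taking $\nu'_n=\nu_n\Lambda^2$ leaves $O(\log\log n)$ ancestors. Wherever their fits are uniformly consistent, as in the conclusion of Theorem 1 of Chaudhuri et al. (1994), the efficiency is again $\rho_0$.

Finally, consider a test that has level $\alpha$ given that a particular split of the root is made, whatever the sign rule. It must have level $\alpha$ given each sign vector, because some rule makes the split exactly when that vector occurs.

**Theorem 4.** *Let the errors be normal. For each $n$, fix a split of the root satisfying* (c) *and a mean vector $\mu^0$ for which the root is null. Let $\mu^1_i=\mu_i^0+\eta_i^T\theta$, with $\theta\neq0$ fixed. If a test has conditional level at most $\alpha$ under $\mu^0$ given the residual signs at the root, then its power at $\mu^1$ is at most*
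$$\Phi\big\{(1-2/\pi)^{1/2}|\theta|/\sigma-\Phi^{-1}(1-\alpha)\big\}+o(1).$$

By Theorem 2, the one-sided test based on $\theta^TW$ attains the level and the bound in the limit.

## 6. Concluding Remarks

Under normal errors, a tree grown from residual signs can leave a fraction $1-2/\pi$ of the information about a split unused, and centering the residuals recovers it. The following restrictions should be kept in mind.

1. The inference concerns differences between sibling nodes, given the history up to their formation. It does not cover the coefficients of a single leaf.
2. SUPPORT's cross-validatory stopping uses the magnitudes. Our results apply to the large tree from which its final tree is taken, and are not conditional on a split surviving that stage. Corollary 1 offers a replacement for normal errors.
3. The errors must have a common distribution.
4. The exact P-values require integration over (2), in practice by simulation. We have not studied the small-sample accuracy of the chi-squared approximation.

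## Appendix: Proofs of the Large-Sample Results

Constants in Lemmas 2–4 depend only on $f,q,M$ and $\zeta$. For a node of size $N\ge k_n$, put
$$D=\omega_nN^{-1/4}+(\Lambda/N)^{1/2}+\Lambda^3/N .$$
By (b), $\sqrt N D^2\to0$ uniformly. Under (c), $|\Gamma_i|^2\le M/N$, since $|\Gamma_i|^2$ is a leverage.

Call $(w_i)$ a *weight sequence* if it is the constant 1, a component of $\sqrt N\Gamma_i$, a product of two such components, or a component of $\sqrt N\eta_ir_i/D$. For a given split satisfying (c) and (d), these sequences are nonrandom and bounded. Write $\bar w$ for the average over $t$, and put $z=\sum_{i\in t}\gamma_i\varepsilon_i$. Then $\delta_i=r_i-\gamma_i^Tz$.

**Lemma 2.** *There is an event $\Omega$ with $\Pr(\Omega^c)=O(n^{-2})$ on which the following holds for every pair $t_1\subset t$ in $\mathcal C_n$ whose split satisfies* (c) *and* (d). *We have $z=O(\sqrt ND)$ and $\max|\delta_i|=O(D)$. For every weight sequence, every interval $J$ and $l=0,1,2$,*
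$$N^{-1}\sum_{i\in t}w_ie_i^l1(e_i\in J)=\bar w\,E\{\varepsilon^l1(\varepsilon\in J)\}+O(D).\tag{3}$$

*Proof.* Choose $\ell=C\log n$ so that $E\{(1+\varepsilon^2)1(|\varepsilon|>\ell)\}\le n^{-3}$. Except with probability $n^{-2}$, all errors lie in $[-\ell,\ell]$. Divide this range into $n$ equal cells.

Let $J$ first be a union of consecutive cells. The variables $w_i\varepsilon_i^l1(\varepsilon_i\in J)$ and $|\varepsilon_i|^l1(\varepsilon_i\in J)$ are $O(\ell^2)$ and have bounded variances. By Bernstein's inequality, their averages are within
$$C\{(\Lambda/N)^{1/2}+\ell^2\Lambda/N\}=O(D)$$
of their expectations, except with probability $e^{-4\Lambda}$. There are $O(e^{2\Lambda})$ such averages in all, and $e^{-2\Lambda}\le n^{-2}$.

Within $[-\ell,\ell]$, any interval differs from such a union by parts of at most two cells. Each cell contributes $O(\ell/n+D)=O(D)$, because $|x|^lf(x)$ is bounded. Both bounds therefore extend to all intervals. This proves (3) with $\varepsilon_i$ in place of $e_i$. Taking $l=1$ and $J=R$ bounds $z$, and hence $\delta$.

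Finally, $e_i=\varepsilon_i+\delta_i$. Replacing $\varepsilon_i$ by $e_i$ changes a summand by at most a constant times
$$D(1+|\varepsilon_i|)+|\varepsilon_i|^l\,1(\varepsilon_i\text{ is within }CD\text{ of an end point of }J).$$
The average of these quantities is $O(D)$ by the bounds just proved. □

Let $f_{J,\delta,\lambda}$ be the density proportional to $f(x-\delta)e^{\lambda x}1(x\in J)$.

**Lemma 3.** *There is $c_0>0$ such that, uniformly for $P(J)\ge\zeta/2$ and $|\delta|,|\lambda|\le c_0$, this density has mean*
$$m(J)+b(J)\delta+v(J)\lambda+O(\delta^2+\lambda^2)$$
*and variance $v(J)+O(|\delta|+|\lambda|)$. Its variance is bounded away from zero and its third absolute moment is bounded. Its characteristic function satisfies $|\phi(y)|^2\le(1+cy^2)^{-1}$.*

*Proof.* For $J=(u,w)$, let $F_l=\int_Jx^le^{\lambda x}f(x-\delta)\,dx$. Then
$$\partial_\lambda F_l=F_{l+1},\qquad \partial_\delta F_l=lF_{l-1}+\lambda F_l-\big[x^le^{\lambda x}f(x-\delta)\big]_u^w .$$
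By (a), for $l\le2$ these derivatives are bounded and Lipschitz near the origin, uniformly in $J$. Also $F_0\ge\zeta/4$ there. The gradient of $F_1/F_0$ at the origin is $(b(J),v(J))$, and the two expansions follow.

Condition (a) also bounds the third absolute moments and the total variations of the densities. In particular the densities are uniformly bounded, so the variances are bounded below.

The bound on $\phi$ holds for small $|y|$ by Taylor's theorem, and for large $|y|$ because $|\phi(y)|\le C/|y|$. In between, $|\phi|$ is uniformly less than one, since the family is tight and its weak limits have densities. □

For $i\in G$, let $J_i$ be the stratum containing $e_i$. Define
$$W^\circ=\sum_{i\in G}\eta_i\{e_i-m(J_i)\},\qquad V^\circ=(W^\circ-b\theta)/v^{1/2},\qquad s=\sum_{i\in G}\gamma_ie_i .$$
Recall that $\sum_t\Gamma_i\Gamma_i^T=I$, $\sum_t\eta_i=0$ and $\sum_t\eta_ir_i=\theta$. There are at most $1/\zeta$ strata. On $\Omega$, for large $n$, Lemma 2 gives the following at every regular split and every stratum $J$:
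$$P(J)\ge\zeta/2,\qquad z=O(\sqrt ND),\qquad s-\sum_{G}\gamma_im(J_i)=O(\sqrt ND),\tag{4}$$
$$\sum_{e_i\in J}\Gamma_i\Gamma_i^T=P(J)I+O(D),\qquad\sum_{e_i\in J}\eta_ir_i=P(J)\theta+O(\sqrt ND^2).\tag{5}$$

Call a split *good* if it is regular and (4) and (5) hold with the constants so obtained. This property is determined by $\mathcal G_j$, because $z=\sum_t\gamma_i(c_{ti}-\mu_i)$ and $s=-\sum_{t\setminus G}\gamma_ie_i$.

**Lemma 4.** *There is a nonrandom $\Delta_n\to0$ such that, at a good split, the law of $V^\circ$ given $\mathcal G_j$ is within $\Delta_n$ of $\Phi_q$ in total variation.*

*Proof.* We use exponential tilting and a local limit theorem, a classical device (see Diaconis and Freedman (1988)).

A stratum contains none of the points $c_{ai}-c_{ti}$, so $c_{ti}+J_i\subset I_i$. By Lemma 1, the residuals in $G$ are distributed, given $\mathcal G_j$, as independent variables $\xi_i\sim f_{J_i,\delta_i,0}$ conditioned on $\sum_G\gamma_i\xi_i=s$. Here conditioning means restricting the product density to that affine subspace.

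Consider
$$\Psi(\lambda)=\sum_G\log E\exp(\lambda^T\gamma_i\xi_i)-\lambda^Ts$$
on the ball $|\lambda|\le c_0(N/M)^{1/2}$. By Lemma 3 and (5), its Hessian is at least $cI$. By (4), $\delta_i=O(D)$ and $\nabla\Psi(0)=O(\sqrt ND)$. Hence $\Psi$ has an interior minimizer $\lambda=O(\sqrt ND)$.

Now give $\xi_i$ the density $f_{J_i,\delta_i,\gamma_i^T\lambda}$. The conditional law is unchanged, since the tilting factor is constant on the subspace. Under the new law, $E\sum_G\gamma_i\xi_i=s$. As $\gamma_i^T\lambda=O(D)$, Lemma 3 and (5) give
$$\mathrm{Cov}\Big(\sum_G\Gamma_i\xi_i\Big)=vI+O(D)$$
and
$$\begin{aligned}E\sum_G\eta_i\{\xi_i-m(J_i)\}&=\sum_G\eta_i\{b(J_i)(r_i-\gamma_i^Tz)+v(J_i)\gamma_i^T\lambda\}+O(\sqrt ND^2)\\&=b\theta+O(\sqrt ND^2).\end{aligned}\tag{6}$$
The last step uses $\sum_{e_i\in J}\eta_i\gamma_i^T=O(D)$.

Take any sequence of good configurations with $n\to\infty$. Since $v$ is bounded away from zero and infinity, Lyapunov's theorem shows that
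$$X=v^{-1/2}\sum_G\Gamma_i(\xi_i-E\xi_i)$$
converges in law to $\Phi_{2q}$.

For a unit vector $u$, the terms $(\Gamma_i^Tu)^2$, $i\in G$, are at most $M/N$ and sum to at least $\zeta/4$. So at least $\zeta N/(8M)$ of them are at least $\zeta/(8N)$. By Lemma 3, the characteristic function of $X$ is bounded in modulus, for large $N$, by
$$(1+c|y|^2/N)^{-c'N}\le(1+c''|y|^2)^{-2q},$$
which is integrable on $R^{2q}$.

The density of $X$ obtained by integrating over affine subspaces is continuous. Indeed, some $2q$ of the $\Gamma_i$ are linearly independent, and the rest still span $R^{2q}$. The density is therefore the convolution of a bounded density with another density. Fourier inversion and dominated convergence show that it converges uniformly to the standard normal density. The same argument applies to the first $q$ coordinates of $X$.

By Scheffé's theorem, the law of the last $q$ coordinates, given that the first $q$ vanish, tends to $\Phi_q$ in total variation. Together with (6), this proves the assertion along an arbitrary sequence, and hence uniformly. □

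*Proof of Theorem 2.* On $\Omega$, every regular split is good. By (3), the average residual in a stratum $J$ is $m(J)+O(D)$, and $\sum_{e_i\in J}\eta_i=O(\sqrt ND)$. Thus $W-W^\circ=O(\sqrt ND^2)$. Also $\hat v=v+O(D)$. Consequently, uniformly on $\Omega$,
$$|V-V^\circ|\le o(1)(1+|V^\circ|).\tag{7}$$

For normal errors, (3) gives $\hat b-b=O(D)$, while $|\theta|\le|r|\le\sqrt ND$. So (7) also holds with $\hat b$ in place of $b$.

The normal measure of a shrinking neighborhood of the boundary of a convex set tends to zero uniformly in the set. At a good split, Lemma 4 and (7) therefore bound the supremum in the theorem by $o(1)+\Pr(\Omega^c\mid\mathcal G_j)$. There are fewer than $n$ steps, so
$$E\max_j\Pr(\Omega^c\mid\mathcal G_j)\le n\Pr(\Omega^c)\to0.\qquad\square$$

*Proof of Corollary 2.* The two unbounded components contain $(B_t,\infty)$ and $(-\infty,-B_t)$. By (3), both are strata on $\Omega$, for large $n$, in either case.

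The quantity $P(J)v(J)=\min_y\int_J(x-y)^2f(x)\,dx$ increases with $J$ and is superadditive over disjoint sets. Every stratum lies on one side of zero. These facts give the two bounds in part 1.

In part 2, the bounded components contain a fraction $O(\beta_n+D)$ of the residuals, so they are not strata. Continuity of $b(J)$, $v(J)$ and $P(J)$ in the end points gives the conclusion. □

*Proof of Theorem 3.* Put $n_1=n/(\kappa\nu_n)$ and $n_2=n/(\kappa\nu_n')$. Then $n_1\to\infty$ and $n_2\Lambda=o(n_1)$.

Fix a nonrandom partition of the sample into at most $n_2$ members of $\mathcal C_n$. Apply the rule to each member as a root, stopping at nodes of at most $\nu_n$ cases. The proof of Lemma 1 applies to this forest. By locality, its history determines the next split of every terminal node.

Condition on this history and, in every terminal node, on the stratum memberships and the residuals outside the strata. The variables $V_t^\circ$ are then independent, and Lemma 4 applies at each good split. At most $n_1$ terminal nodes have sizes in $(\kappa\nu_n,\nu_n]$. Let $\varphi$ be continuous with compact support and $0\le\varphi\le1$. Summing over those of these nodes whose splits are good, Hoeffding's inequality gives, for $x>0$,
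$$\Pr\Big(\Big|\sum_t\Big\{\varphi(V_t^\circ)-\int\varphi\,d\Phi_q\Big\}\Big|>(x+\Delta_n)n_1\Big)\le2e^{-2x^2n_1}.$$
There are at most $e^{n_2\Lambda}$ starting partitions. The sums are therefore $o_P(n_1)$ simultaneously for all of them.

With probability tending to one, the maximal nodes of the actual tree having at most $\nu'_n$ cases form one of these partitions. By locality, the tree below them is the corresponding forest. On the same event, the members of $\mathcal N$ have sizes in $(\kappa\nu_n,\nu_n]$, and $\#\mathcal N\ge\kappa n_1$.

On $\Omega$, regular splits are good and (7) holds, because Lemma 2 covers all intervals however they were chosen. This proves the assertion with $\varphi$ in place of the indicator. Approximating the indicators of $A$ and its complement from below gives the stated form. The proof of Corollary 2 is unchanged. □

*Proof of Theorem 4.* Apply the lemmas with $k_n=n$, $\zeta=1/4$, and $\mathcal C_n$ consisting of the three fixed nodes. Condition (d) holds under both hypotheses, since $r_i=O(n^{-1/2})$. With probability tending to one, both half-lines are strata and $G$ contains every case. Then $b=v/\sigma^2=1-2/\pi$.

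Let $S$ be the sign vector and $Z=\sum\eta_ie_i$. The likelihood ratio is $\exp\{(\theta^TZ-|\theta|^2/2)/\sigma^2\}$, so the two sequences of laws are contiguous. Since $Z-W^\circ$ is a function of $S$, the most powerful test given $S$ depends only on $W^\circ$.

Under either hypothesis the residuals are independent of the fit. Conditioning on $S$ thus gives the same law for $W^\circ$ as conditioning on $\mathcal G_1$. By Lemma 4 and contiguity, with $\mu^1$-probability tending to one, $S$ is such that the two conditional laws are within $\Delta_n$ of $N(0,vI)$ and $N(b\theta,vI)$ in total variation. The Neyman–Pearson lemma for these normal laws gives the bound. □

*Proof of Proposition 1.* Let $P_X$ be the design distribution and $P_n$ its empirical version. We use the Vapnik–Chervonenkis inequality for relative deviations (Boucheron, Bousquet and Lugosi (2005, Theorem 5.1)). It implies that, with probability tending to one, every rectangle $R$ satisfies
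$$|P_n(R)-P_X(R)|\le C\big[\{P_X(R)\log n/n\}^{1/2}+\log n/n\big].$$
If $R$ contains at least $k_n$ points, the error on each of its subrectangles is therefore $o\{P_X(R)\}$, uniformly. Rescale $R$ to the unit cube. The empirical distribution of its points is then within $o(1)$, uniformly over rectangles, of a distribution whose density is bounded above and below by fixed positive constants.

In particular, the mean $\bar x$ of the split variable lies in $[c,1-c]$. It also lies between the two class means, both of which are in $[0,1]$. Their average, the cut-point, hence lies in $[\bar x/2,(1+\bar x)/2]$.

Each subnode is thus a rectangle with sides at least $c/2$. It contains a fraction of the cases bounded away from zero. The matrix $N^{-1}\sum(1,x_i^T)^T(1,x_i^T)$, summed over its rescaled points, has smallest eigenvalue bounded away from zero. This gives the rank and leverage bounds. □
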